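# A SHORT CONVERGENCE PROOF FOR A SMOOTHING ALGORITHM FOR THE $P_0$-NCP OVER SYMMETRIC CONES, UNDER POSITIVITY OF THE SMOOTHING PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tang, Zhou and Fang proposed a non-monotone smoothing algorithm for symmetric cone complementarity problems defined by a continuously differentiable mapping with the Cartesian $P_0$-property. We give a short proof of their global convergence theorem for every run in which the smoothing parameter stays positive: the residual tends to zero, and the iterates are bounded if the solution set is nonempty and bounded. The proof rests on one Lipschitz inequality and on the divergence of the sum of the step sizes. It uses neither the mountain pass theorem nor degree theory. Local quadratic convergence follows under their Lipschitz and nonsingularity assumptions. Positivity is asserted in the original paper, but a scalar example shows that it can fail for the algorithm as printed, and that convergence can fail with it. A one-line safeguard guarantees positivity and preserves both convergence theorems.

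**Key words:** *symmetric cone complementarity problem, smoothing algorithm, Cartesian $P_0$-property, non-monotone line search*

**Mathematics Subject Classification:** *90C33, 90C30, 65K05*

## 1 Introduction

Let $\mathcal J=\mathcal J_1\times\cdots\times\mathcal J_m$ be a product of simple Euclidean Jordan algebras, with cone of squares $\mathcal K$. The $P_0$-NCP over symmetric cones ($P_0$-SCNCP) asks for a pair $(x,y)$ with

$$x\in\mathcal K,\quad y\in\mathcal K,\quad y=F(x),\quad \langle x,y\rangle=0. \tag{1.1}$$

Throughout the paper, $F:\mathcal J\to\mathcal J$ is continuously differentiable and has the Cartesian $P_0$-property: whenever $x\ne x'$, some index $v$ satisfies

$$x_v\neq x'_v,\qquad \langle x_v-x'_v,\,F_v(x)-F_v(x')\rangle\ge0. \tag{1.2}$$

Smoothing algorithms in the style of Qi, Sun and Zhou [11] treat the smoothing parameter $\mu$ as an unknown and apply a damped Newton method to the enlarged system. Huang and Ni [8] studied such algorithms for monotone problems over symmetric cones, and Lu and Huang [9] for linear Cartesian $P_0$ problems. Tang, Zhou and Fang [14] treated (1.1) by means of a regularized Chen–Harker–Kanzow–Smale function, the equation $\ln(1+\mu)=0$ and a non-monotone line search. Their main theorem [14, Theorem 5.3] states that the residual tends to zero, and that the iterates are bounded when the solution set is nonempty and bounded. Their Theorem 5.4 adds local quadratic convergence.

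The analysis in [14] has separate sources for its main ingredients. Nonsingularity of the Jacobian comes from operator lemmas in [6, 15], coerciveness from [8, Theorem 4.1], and boundedness from the mountain pass theorem, which was used for $P_0$ problems by Facchinei and Kanzow [3]. The other established route to boundedness is the degree theory of weakly univalent maps [5, 12]. Hayashi [7] applied weak univalence to Cartesian $P_0$ problems over second-order cones.

We replace this machinery by three short arguments.

1. The smoothed absolute value is nonexpansive. Together with (1.2), this gives one inequality (Lemma 4.3) from which injectivity, nonsingularity and coerciveness all follow.
2. The residual decays exponentially in the sum of the step sizes. If that sum were finite, $\mu$ would stay away from zero, and then so would the step sizes.
3. The iterates are bounded because a minimizer of a shifted residual over a fixed ball must be the iterate itself.

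One qualification is necessary. The proof in [14] uses the assertion, made in its Theorem 4.6, that $\mu_k>0$ for all $k$. That assertion is derived for step sizes below $1/2$, but the algorithm also allows the unit step, which can make $\mu_k$ negative. Section 6 shows that the residual may then stay away from zero. **Thus the theorem is false for the algorithm read literally.** We prove its full conclusion for every run with positive parameters, with no further assumption on $F$, the starting point or the constants. We also give two ways to make every run positive, one of which retains quadratic convergence.

Section 2 collects the algebraic background, and Section 3 treats the smoothing function. The algorithm is described in Section 4 and its convergence is proved in Section 5. Section 6 contains the counterexample, and Section 7 concludes.

We write $\|\cdot\|$ for the norm of the inner product, $D$ for the Fréchet derivative and $\partial$ for Clarke's generalized Jacobian.

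## 2 Some Preliminaries

We use the following textbook facts [4, Chapters III and IV]. Let $e$ be the unit of $\mathcal J$, and let $L_uw:=u\circ w$. Each $L_u$ is self-adjoint, and it is positive definite when $u\in\operatorname{int}\mathcal K$. The cone $\mathcal K$ is self-dual.

Every $u$ has a spectral decomposition $u=\sum_i\lambda_ic_i$, where $\{c_i\}$ is a Jordan frame. In particular, the $c_i\in\mathcal K$ are mutually orthogonal idempotents with sum $e$. Scalar functions act on $u$ through the $\lambda_i$, and they act blockwise on the product $\mathcal J$. The elements $u_\pm:=(|u|\pm u)/2$ belong to $\mathcal K$ and are orthogonal.

Let $\{c_i\}$ and $\{d_j\}$ be two Jordan frames. Then $\langle c_i,d_j\rangle\ge0$ and $\|c_i\|^2=\langle c_i,e\rangle=\sum_j\langle c_i,d_j\rangle$, and likewise for $d_j$. Expanding the square gives, for all real $a_i,b_j$,

$$\Big\|\sum_ia_ic_i-\sum_jb_jd_j\Big\|^2=\sum_{i,j}(a_i-b_j)^2\langle c_i,d_j\rangle. \tag{2.1}$$

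This is the Jordan-algebraic form of a familiar computation with the Hilbert–Schmidt norm; compare [1].

The Peirce decomposition is needed only for the local rate. A Jordan frame $\{c_i\}$ determines an orthogonal decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$, and for $a=\sum_ia_ic_i$ the operator $L_a$ acts on $\mathcal J_{ij}$ as the scalar $(a_i+a_j)/2$. For an index set $I$, the orthogonal projection $P$ onto $\bigoplus_{i,j\in I}\mathcal J_{ij}$ is the quadratic representation of $\sum_{i\in I}c_i$. Hence $P\mathcal K\subset\mathcal K$ and $Pe=\sum_{i\in I}c_i$.

## 3 The Smoothing Function

Put $g(s,u):=\sqrt{u^2+s^2e}$. The smoothing function of [14] is

$$\phi(\mu,x,y):=x+y-g\big(2\mu,(1-2\mu)(x-y)\big). \tag{3.1}$$

The three lemmas of this section are known in substance; see [6] for Lemma 3.2 and [13, Proposition 3.4] for Lemma 3.3. We include direct proofs.

**Lemma 3.1.** *The function $g$ is smooth where $s\ne0$, and for all $s,s',u,u'$,*

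$$\|g(s,u)-g(s,u')\|\le\|u-u'\|,\qquad \|g(s,u)-g(s',u)\|\le|s-s'|\,\|e\|. \tag{3.2}$$

*Proof.* Squaring is a bijection of $\operatorname{int}\mathcal K$, and its derivative $2L_p$ at $p$ is invertible. So its inverse is smooth. The scalar function $\sqrt{\lambda^2+s^2}$ is $1$-Lipschitz in each variable. This gives the first inequality by (2.1), and the second by orthogonality of the frame of $u$. □

**Lemma 3.2.** *$\phi(0,x,y)=0$ if and only if $x,y\in\mathcal K$ and $\langle x,y\rangle=0$.*

*Proof.* With $u=x-y$, the equation says that $(x,y)=(u_+,u_-)$, and this pair is complementary. Conversely, suppose that $x,y$ are complementary. The element $x-u_+=y-u_-$ has squared norm

$$\langle x-u_+,y-u_-\rangle=-\langle x,u_-\rangle-\langle u_+,y\rangle\le0,$$

so it vanishes. □

The next lemma is not used for global convergence.

**Lemma 3.3.** *Fix $u^*\in\mathcal J$. For $s>0$ and $u\in\mathcal J$,*

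$$R:=g(s,u)-g(0,u^*)-Dg(s,u)(s,u-u^*)=O(\omega^2),\qquad \omega^2:=s^2+\|u-u^*\|^2.$$

*Proof.* Write $p=g(s,u)$ and $p^*=|u^*|$. Differentiating $p^2=u^2+s^2e$ gives $Dg(s,u)(s',u')=L_p^{-1}(u\circ u'+ss'e)$. Hence

$$R=L_p^{-1}L_uu^*-p^*,\qquad 2L_pR=(p-p^*)^2-(u-u^*)^2-s^2e=O(\omega^2),$$

where the last estimate uses (3.2).

If $u^*=0$, then $R=0$. Otherwise write $u=\sum_i\lambda_ic_i$ and $u^*=\sum_j\nu_jd_j$, and let $\nu$ be the least nonzero $|\nu_j|$. Let $P$ be the projection of Section 2 for the frame $\{c_i\}$ and the set $I=\{i:|\lambda_i|\le\nu/2\}$. In the Peirce decomposition, $P$, $L_p$ and $L_u$ are diagonal, $\|L_p^{-1}L_u\|\le1$, and $L_p\ge\nu/4$ on $\ker P$. Therefore

$$\|R-PR\|\le\frac4\nu\|L_pR\|=O(\omega^2),\qquad \|PR\|\le2\big(\|Pu^*_+\|+\|Pu^*_-\|\big).$$

On $\mathcal K$ the norm is bounded by a constant multiple of $\langle e,\cdot\rangle$, and $Pu^*_\pm\in\mathcal K$. So $\|PR\|$ is bounded by a constant multiple of

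$$\langle e,Pp^*\rangle=\sum_{i\in I}\sum_j|\nu_j|\langle c_i,d_j\rangle\le\frac4\nu\sum_{i,j}(\lambda_i-\nu_j)^2\langle c_i,d_j\rangle=\frac4\nu\|u-u^*\|^2 .$$

Here we used $|\lambda_i-\nu_j|\ge|\nu_j|/2$ for $i\in I$, and then (2.1). □

## 4 The Algorithm

For $z=(\mu,w)$ with $\mu>-1$ and $w=(x,y)$, define

$$\Phi_\mu(w):=\begin{pmatrix}F(x)-y\\ \phi(\mu,x,y)\end{pmatrix},\qquad H(z):=\begin{pmatrix}\ln(1+\mu)\\ \Phi_\mu(w)\end{pmatrix},\qquad \Psi(z):=\|H(z)\|^2 .$$

By Lemma 3.1, $H$ is locally Lipschitz, and it is continuously differentiable on $\Omega:=(0,1)\times\mathcal J\times\mathcal J$. By Lemma 3.2, the zeros of $\Phi_0$ are the solutions of (1.1). We abbreviate $\Psi_k:=\Psi(z^k)$.

**Algorithm 4.1** ([14], with a choice of rule in Step 3).

*Step 0:* Fix $\sigma\in(0,1/2)$, $\delta\in(0,1)$, $0<\gamma\le\mu_0<1$ with $2\mu_0\gamma<1$, $0<\tau\le\theta\le1$, $c>0$ and $\epsilon_0\ge0$. Take any $w^0$, and put $z^0=(\mu_0,w^0)$, $C_0=\Psi_0$, $h=(\mu_0,0,0)$ and $k=0$.

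*Step 1:* Stop if $H(z^k)=0$. Otherwise put $\beta_k=\gamma\min\{1,\Psi_k,\beta_{k-1}\}$, omitting the last entry when $k=0$.

*Step 2:* Solve

$$DH(z^k)\Delta z^k=-H(z^k)+\frac{2\beta_k}{1+\mu_k}h. \tag{4.1}$$

*Step 3:* Form the trial points $z^k(\alpha)=z^k+\alpha\Delta z^k$. A trial point whose first coordinate is nonpositive is treated by one of the following rules, fixed in advance:

- **(R1)** it is left unchanged;
- **(R2)** it is rejected;
- **(R3)** its first coordinate is replaced by $\mu_k^2$.

With $\eta_k:=2\mu_0\gamma/(1+\mu_k)$, let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ whose trial point is not rejected and satisfies

$$\Psi(z^k(\alpha))\le[1-2\sigma(1-\eta_k)\alpha](C_k+\epsilon_k),\qquad(1+\alpha)\mu_k<1. \tag{4.2}$$

*Step 4:* Put $z^{k+1}=z^k(\alpha_k)$.

*Step 5:* If $\Psi_{k+1}<c$, put $C_{k+1}=\Psi_{k+1}$ and $\epsilon_{k+1}=0$. Otherwise put

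$$C_{k+1}=(1-\theta)C_k+\theta\Psi_{k+1},\qquad\epsilon_{k+1}=(1-\tau)\epsilon_k. \tag{4.3}$$

Increase $k$ by one and return to Step 1.

**Remark 4.2.** **(i)** Rule (R1) gives the algorithm printed in [14]. Rule (R2) corresponds to regarding $\Psi$ as undefined for $\mu\le0$, and (R3) is our safeguard. We call a run *positive* if every iterate it generates has $\mu_k>0$. Under (R2) and (R3), every run is positive.

**(ii)** Step 1 forces $\beta_k\le\gamma^{k+1}$, whatever the residuals are. So one cannot infer from $\beta_k\to0$, as is done in [14], that a subsequence of $\{\Psi_k\}$ tends to zero. Our proofs use only $0\le\beta_k\le\gamma\min\{1,\Psi_k\}$. They therefore also cover the choice $\beta_k=\min\{\gamma,\gamma\Psi_k,\beta_{k-1}\}$.

The following inequality is the only place where (1.2) is used.

**Lemma 4.3.** *Let $0<\mu<1$ and $\rho:=|1-2\mu|<1$. If $w=(x,y)$ and $w'=(x',y')$ satisfy $x\ne x'$, then for some index $v$,*

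$$0<(1-\rho)\|x_v-x'_v\|\le3\|\Phi_\mu(w)-\Phi_\mu(w')\|. \tag{4.4}$$

*Proof.* Take $v$ from (1.2), and put $a=x_v-x'_v$ and $b=F_v(x)-F_v(x')$. Since $\langle a,b\rangle\ge0$, both $\|a\|$ and $\|a-b\|$ are at most $\|a+b\|$. Let $r_1,r_2$ be the $v$-th blocks of the two components of $\Phi_\mu(w)-\Phi_\mu(w')$. Then $y_v-y'_v=b-r_1$, so (3.1) and (3.2), applied in $\mathcal J_v$, give

$$\|a+b-r_1-r_2\|\le\rho\|a-b+r_1\|\le\rho\|a+b\|+\|r_1\|.$$

Hence $(1-\rho)\|a\|\le(1-\rho)\|a+b\|\le2\|r_1\|+\|r_2\|$. □

**Lemma 4.4.** *For $0<\mu<1$, the map $\Phi_\mu$ is injective and $D\Phi_\mu$ is everywhere invertible. Consequently $DH$ is invertible on $\Omega$.*

*Proof.* If $\Phi_\mu(w)=\Phi_\mu(w')$, then $x=x'$ by (4.4), and the first component gives $y=y'$.

Suppose that $D\Phi_\mu(w)(p,q)=0$. If $p\ne0$, then (4.4) with $w'=w+t(p,q)$ gives

$$(1-\rho)\,t\min_{v:\,p_v\ne0}\|p_v\|\le o(t)\qquad(t\downarrow0),$$

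which is impossible. So $p=0$, and $q=DF(x)p=0$. Finally, $DH$ is block triangular with diagonal blocks $1/(1+\mu)$ and $D\Phi_\mu$. □

Let $0<\mu_k<1$. The first row of (4.1) reads

$$\Delta\mu_k=-(1+\mu_k)\ln(1+\mu_k)+2\mu_0\beta_k. \tag{4.5}$$

Since $\mu\le(1+\mu)\ln(1+\mu)\le\mu+\mu^2<2\mu$ on $(0,1)$, we get, for $0<\alpha\le1$,

$$(1-2\alpha)\mu_k<\mu_k+\alpha\Delta\mu_k\le(1-\alpha)\mu_k+2\alpha\mu_0\gamma. \tag{4.6}$$

In particular, $H$ is defined at all trial points, and the rules (R1)–(R3) play no role when $\alpha\le1/2$.

**Lemma 4.5.** *For each compact $Q\subset\Omega$ there is $\bar\alpha>0$ with the following property. If $z^k\in Q$ and $\Psi_k\le C_k+\epsilon_k$, then $\alpha_k$ exists and $\alpha_k\ge\delta\bar\alpha$.*

*Proof.* Since $\beta_k\le\gamma\|H(z^k)\|$, the last term of (4.1) has norm at most $\eta_k\|H(z^k)\|$. By Lemma 4.4 and compactness, $\|\Delta z^k\|\le M\|H(z^k)\|$, with $M$ depending only on $Q$. As $H$ is bounded on $Q$ and $DH$ is uniformly continuous near $Q$,

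$$\|H(z^k+\alpha\Delta z^k)\|\le[1-(1-\eta_k)\alpha+o(\alpha)]\,\|H(z^k)\|,$$

where $o(\alpha)$ is uniform for $z^k\in Q$. Square this inequality, and recall that $\sigma<1$, $1-\eta_k\ge1-2\mu_0\gamma>0$ and $\max_Q\mu<1$. It follows that (4.2) holds for all $\alpha\in(0,\bar\alpha]$, for some $\bar\alpha\le1/2$ depending only on $Q$. □

Put

$$\bar\mu:=\max\{\mu_0,2\mu_0\gamma\}<1,\qquad\kappa:=2\sigma(1-2\mu_0\gamma)\in(0,1),\qquad V_k:=C_k+\frac\theta\tau\epsilon_k.$$

**Theorem 4.6.** *A positive run of Algorithm 4.1 never stops or breaks down. For all $k$ it satisfies $\mu_k\le\bar\mu$ and*

$$\Psi_k\le C_k+\epsilon_k\le V_k\le V_0\exp\Big(-\tau\kappa\sum_{j<k}\alpha_j\Big). \tag{4.7}$$

*Proof.* Write $E_k=C_k+\epsilon_k$, so that $(\tau/\theta)V_k\le E_k\le V_k$. The bounds hold for $k=0$. Assume them for $k$. Then $z^k\in\Omega$ and $H(z^k)\ne0$, and $z^{k+1}$ exists by Lemmas 4.4 and 4.5 with $Q=\{z^k\}$. By (4.6) and $\mu_k^2\le\bar\mu$, we have $\mu_{k+1}\le\bar\mu$. By (4.2), $\Psi_{k+1}\le(1-\kappa\alpha_k)E_k$.

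If $\Psi_{k+1}<c$, then $V_{k+1}=E_{k+1}=\Psi_{k+1}\le(1-\tau\kappa\alpha_k)V_k$. Otherwise (4.3) gives

$$E_{k+1}\ge(1-\theta)E_k+\theta\Psi_{k+1}\ge\Psi_{k+1},$$

$$V_{k+1}=V_k-\theta(E_k-\Psi_{k+1})\le(1-\tau\kappa\alpha_k)V_k.$$

In both cases (4.7) holds for $k+1$. □

Bounds by a product of factors $1-\mathrm{const}\cdot\alpha_j$, such as (4.7), are familiar from non-interior path-following methods [2].

## 5 Convergence Properties of Algorithm 4.1

We begin with coerciveness. The device of replacing the divergent blocks by zero is standard [3, 14].

**Lemma 5.1.** *If $\{\mu_k\}$ lies in a compact subinterval of $(0,1)$ and $\{\Phi_{\mu_k}(x^k,y^k)\}$ is bounded, then $\{(x^k,y^k)\}$ is bounded.*

*Proof.* Suppose that $\{x^k\}$ is unbounded. Pass to a subsequence along which each block is either bounded or tends to infinity in norm, with at least one block of the second kind. Let $\bar x^k$ be $x^k$ with the divergent blocks replaced by zero. Then $\{\Phi_{\mu_k}(\bar x^k,0)\}$ is bounded.

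Apply (4.4) to $(x^k,y^k)$ and $(\bar x^k,0)$. For each large $k$, it bounds one of the divergent blocks of $x^k$ by a constant independent of $k$, a contradiction. So $\{x^k\}$ is bounded. Since $\{F(x^k)-y^k\}$ is bounded, so is $\{y^k\}$. □

We can now prove the main theorem.

**Theorem 5.2.** *Let $F$ be continuously differentiable with the Cartesian $P_0$-property. Let $\{z^k\}$ be any run of Algorithm 4.1 under (R2) or (R3), or a positive run under (R1).*

(i) *$\Psi(z^k)\to0$, and every accumulation point of $\{z^k\}$ is a zero of $H$.*

(ii) *If the solution set of (1.1) is nonempty and bounded, then $\{z^k\}$ is bounded.*

*Proof.* (i) By (4.7) and the continuity of $H$, it suffices to show that $\sum_k\alpha_k=\infty$. Suppose not, and choose $l$ with $\sum_{k\ge l}\alpha_k\le1/4$. By (4.6), for $k\ge l$,

$$\bar\mu\ge\mu_k\ge\mu_l\prod_{j=l}^{k-1}(1-2\alpha_j)\ge\frac{\mu_l}{2}>0.$$

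Also $\Psi_k\le V_0$. By Lemma 5.1, the iterates lie in a compact subset of $\Omega$. By Lemma 4.5, $\inf_k\alpha_k>0$, which contradicts $\sum_k\alpha_k<\infty$.

(ii) Write $z^k=(\mu_k,w^k)$, and let $B$ be a closed ball containing the solution set in its interior. By (i), $\mu_k\to0$ and $\Phi_{\mu_k}(w^k)\to0$. Hence the functions

$$f_k(w):=\|\Phi_{\mu_k}(w)-\Phi_{\mu_k}(w^k)\|^2$$

converge uniformly on $B$ to $\|\Phi_0\|^2$. This limit vanishes at an interior point of $B$ and has a positive minimum on the boundary. So for large $k$, the minimum of $f_k$ over $B$ is attained at an interior point $\tilde w$, where

$$D\Phi_{\mu_k}(\tilde w)^{T}\big[\Phi_{\mu_k}(\tilde w)-\Phi_{\mu_k}(w^k)\big]=0.$$

By Lemma 4.4, the bracket vanishes and $\tilde w=w^k$. Thus $w^k\in B$ for all large $k$. □

The use of injective approximations in (ii) comes from the theory of weak univalence [5, 7, 12]. Because the derivatives are invertible, the minimization argument familiar from the inverse function theorem takes the place of degree theory.

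The local rate follows from the usual nonsmooth Newton argument [10, 11].

**Theorem 5.3.** *Let $F$ be as in Theorem 5.2, with $DF$ locally Lipschitz. Let $\{z^k\}$ be any run under (R3), or a positive run under (R1). If $z^*$ is an accumulation point and every element of $\partial H(z^*)$ is nonsingular, then $z^k\to z^*$ and*

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2).$$

*Proof.* By Theorem 5.2, $H(z^*)=0$, so $\mu^*=0$. Consider $z\in\Omega$ near $z^*$, and put $t=\|z-z^*\|$. The operators $DH(z)$ are bounded, and their limit points as $z\to z^*$ lie in $\partial H(z^*)$. Hence the inverses $DH(z)^{-1}$ are bounded too. Moreover,

$$H(z)-DH(z)(z-z^*)=O(t^2). \tag{5.1}$$

For the term involving $g$, this follows from Lemma 3.3, because $Dg$ is bounded and the inner map in (3.1) is polynomial. For the remaining terms it is Taylor's formula. Thus $t=O(\|H(z)\|)$, while $\|H(z)\|=O(t)$ by Lipschitz continuity.

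Now let $z=z^k$. Since $\beta_k\le\gamma\Psi_k=O(t^2)$, equations (4.1) and (5.1) give $z^k+\Delta z^k-z^*=O(t^2)$. Since $\mu_k^2\le t^2$, we have $z^k(1)-z^*=O(t^2)$ under either rule. Therefore

$$\Psi(z^k(1))=O(t^4)=O(\Psi_k^2).$$

For small $t$ this is at most $(1-2\sigma)\Psi_k$, and also $2\mu_k<1$. By (4.7), the unit step then satisfies (4.2).

So whenever $z^k$ lies in a sufficiently small fixed ball about $z^*$, we have $\alpha_k=1$ and $\|z^{k+1}-z^*\|=O(t^2)\le t/2$. Some iterate enters this ball, and induction finishes the proof. □

Rule (R2) may refuse the unit step near a solution, and we claim no rate for it.

## 6 A Counterexample

We show that positivity cannot be omitted from Theorem 5.2 under (R1). Take $\mathcal J=\mathbb R$, $\mathcal K=\mathbb R_+$ and

$$F(x)=-0.1+\max\{x-1,0\}^2.$$

This function is monotone, its derivative is Lipschitz, and (1.1) has the unique solution $(1+\sqrt{0.1},\,0)$. Choose

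$$\mu_0=0.1,\quad\gamma=10^{-6},\quad\sigma=1/4,\quad\theta=\tau=1,\quad\epsilon_0=0,\quad x^0=y^0=-0.1,$$

with any admissible $\delta$ and $c$. Then $C_k+\epsilon_k=\Psi_k$, so the line search is monotone.

**Proposition 6.1.** *For these data and rule (R1), every iterate with $k\ge1$ has $\mu_k\le-0.004$ and $\Psi_k\ge0.04$. Hence the algorithm either breaks down or generates an infinite sequence whose residual does not tend to zero.*

*Proof.* If $x^k<1$ and $y^k=-0.1$, then (4.1) gives $\Delta y^k=0$. For $y=-0.1$ and $u=x-y$,

$$\phi=u-0.2-\sqrt{(1-2\mu)^2u^2+4\mu^2}.$$

When $-1<\mu\le0$, the square root is at least $(1+2|\mu|)|u|$, so

$$\sqrt\Psi\ge|\phi|\ge0.2+2|\mu u|. \tag{6.1}$$

At $z^0$ we have $u=0$, $\phi=-0.4$, $\partial\phi/\partial u=1$ and $\partial\phi/\partial\mu=-2$. The unit step leads to

$$\mu_1=0.1-1.1\ln1.1+0.2\beta_0=-0.004841\ldots,\qquad u_1=0.2+2\mu_1,\qquad\Psi_1=0.04086\ldots$$

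It is accepted, because $\Psi_1<0.041<\Psi_0/2$ and $2\mu_0<1$.

We prove by induction that every iterate with $k\ge1$ satisfies

$$\mu_1\le\mu_k\le-0.004,\qquad y^k=-0.1,\qquad x^k<1.$$

This holds for $k=1$. Assume it for the indices $1,\dots,k$, and suppose that $z^{k+1}$ is generated. Then $y^{k+1}=-0.1$. Formula (4.5) remains valid, and $\mu+\mu^2/2\le(1+\mu)\ln(1+\mu)<0$ on $(-1,0)$. So for $1\le j\le k$,

$$\Delta\mu_j>0,\qquad\mu_j+\Delta\mu_j\le-\mu_j^2/2+0.2\gamma<0.$$

It follows that $\mu_j\le\mu_{j+1}\le(1-\alpha_j)\mu_j\le0$. Since $2\sigma(1-\eta_j)\ge0.4$, inequalities (6.1) and (4.2) give

$$0.04\le\Psi_{k+1}\le0.041\exp\Big(-0.4\sum_{j=1}^k\alpha_j\Big).$$

Hence $\sum_{j=1}^k\alpha_j<0.1$, and $\mu_{k+1}\le0.9\mu_1<-0.004$. Finally, (6.1) and $\sqrt{0.041}<0.203$ give $|u_{k+1}|<0.375$, so $x^{k+1}<1$. This closes the induction, and (6.1) gives $\Psi_k\ge0.04$ for all $k\ge1$. □

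## 7 Conclusions

For continuously differentiable Cartesian $P_0$ mappings, the global convergence theorem of [14] holds whenever the smoothing parameter stays positive. It follows from the inequality (4.4), the decay estimate (4.7) and one minimization over a ball. The printed algorithm can lose positivity and then fail to converge. Replacing a nonpositive trial parameter by $\mu_k^2$ removes this defect. The safeguarded algorithm converges globally in the sense of Theorem 5.2, and quadratically under the Lipschitz and nonsingularity assumptions of Theorem 5.3.
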